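# Beyond 1−1/e in Cost-aware Viral Marketing When Prices Track Direct Reach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cost-aware Targeted Viral Marketing (CTVM) asks for seed users of total cost at most $B$ that maximize the expected benefit of the influenced users. The ratio $1-1/e$ is usually regarded as the limit for this problem. We show that this limit depends on how users are priced. Consider undirected networks with degree-normalized weights and costs within a constant factor of the degrees. For arbitrary benefits, we exceed $1-1/e$ by a small constant under both the Linear Threshold and Independent Cascade (IC) models.

For general directed IC networks, we identify a governing parameter $\kappa$, which compares a user's price with the prices of the users she directly influences. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio for large fixed $\kappa$ is $1-1/e+e^{-\Theta(\kappa)}$. Moreover, a $1-\epsilon$ fraction of the optimum can be obtained with budget $(\sqrt2+\sqrt\kappa)^2B$ plus one node, however small $\epsilon$ is, and the leading term $\kappa$ is optimal. On undirected IC networks, both improvements become NP-hard if costs are degrees raised to a fixed power in $[0,1)$. Our algorithms are randomized. They take polynomial time when the optimum is at least an inverse-polynomial fraction of the total benefit.

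**Index Terms**—Viral Marketing, Influence Maximization, Seed Pricing, Approximation Threshold.

## 1 Introduction

An advertiser on a social network pays a few users to start a campaign and relies on word of mouth for the rest. Users charge different prices, and only some are potential customers. Nguyen, Thai and Dinh [1] captured both facts in the CTVM problem, which extends Influence Maximization (IM) [2]. Their algorithm BCT targets the ratio $1-1/\sqrt e-\epsilon$. They note that a slower method reaches $1-1/e$, and they invoke the hardness of maximum coverage [3] as the barrier to further progress.

That barrier allows prices to be unrelated to the network. Yet the reason for introducing costs is that well-connected users charge more. The experiments in [1] set $w(u,v)=1/d_{in}(v)$ and make costs proportional to out-degree, and four of their six networks are undirected. Their case study also tries square roots and fourth roots of the degree.

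In this paper, we ask whether the barrier survives such pricing. On undirected networks, linear prices remove it. Under the IC model, the two concave price schemes leave it intact.

Let $\Gamma$ be the total benefit. All our algorithmic results assume $\mathsf{OPT}\ge\Gamma/n^{O(1)}$, a condition that BCT also needs for its sample size to be polynomial. We make the following contributions.

- **Linear Threshold (LT).** On undirected networks with degree-normalized weights and costs within a factor $K$ of the degrees, we obtain the ratio $1-1/e+\Omega(1/K)$ (Theorem 1).
- **Independent Cascade.** On any directed network with *arbitrage ratio* at most $\kappa$ (Definition 3), we obtain the ratio $1-1/e+e^{-O(\kappa+1)}$ (Theorem 2). The undirected networks above have $\kappa\le K\ln4$.
- **Nearly all of the benefit.** Under IC, we obtain $(1-\epsilon)\mathsf{OPT}$ at cost $(\sqrt2+\sqrt\kappa)^2B$ plus one node (Theorem 3). For the undirected setting of [1], the factor is below $6.72$. With unrestricted prices it must grow as $\ln(1/\epsilon)$.
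- **Hardness.** Under IC, the dependence on $\kappa$ in both results is asymptotically right (Theorem 4). Neither improvement is possible on undirected networks with costs $d(v)^\gamma$, for any fixed $0\le\gamma<1$ (Theorem 5). These statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The gains in Theorems 1 and 2 are numerically tiny, and our algorithms are not nearly linear in time. The results concern what is approximable, and we report no experiments.

**Related works.** Reverse sampling was introduced by Borgs et al. [4] and adapted to benefits in [1]. Later work reduced the sample size for CTVM [5], solved it almost exactly by integer programming without a polynomial time bound [6], and removed the seed budget from the running time of IM [7], [8]. None of these gives a polynomial-time ratio above $1-1/e$.

The closest result is that of Khanna and Lucier [9]. They show that greedy exceeds $1-1/e$ by a constant for IC with symmetric edge probabilities and unit costs and benefits. Degree-normalized weights are generally not symmetric. For undirected LT networks with unit costs, greedy gains no constant [10], and the problem is APX-hard [11]. Better ratios are known for coverage with bounded frequency [12] and for bounded curvature [13]. We assume neither. Logarithmic budget overheads for reaching a benefit target are studied in [14]. Table 1 compares the guarantees.

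We use pipage rounding [12] and the concave surrogate $1-e^{-x}$ of [15]. Concave relaxations were applied to IM in [16]. Our LT proof uses the classical idea of reflection positivity for reversible chains, and our IC proof uses an edge-closing argument of a kind familiar in percolation.

**TABLE 1:** Polynomial-time guarantees, omitting sampling error.

| Source | Instances | Ratio | Cost |
|---|---|---|---|
| [17] with sampling | all | $1-1/e$ | $B$ |
| [9] | symmetric IC, unit costs and benefits | $1-1/e+\Omega(1)$ | $B$ |
| Theorem 1 | LT, $K$-degree-priced | $1-1/e+\Omega(1/K)$ | $B$ |
| Theorem 2 | IC, arbitrage ratio $\kappa$ | $1-1/e+e^{-O(\kappa+1)}$ | $B$ |
| Theorem 3 | IC, arbitrage ratio $\kappa$ | $1-\epsilon$ | $(\sqrt2+\sqrt\kappa)^2B+c_{\max}$ |

**Organization.** Section 2 gives the models and tools, Section 3 the algorithms, and Section 4 their analysis. Section 5 proves the hardness results, and Section 6 concludes. Two lemmas are proved in the Appendix.

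## 2 Models and Problem Definitions

### 2.1 Model and Problem Definition

A network $G=(V,E,c,b,w)$ has $n$ nodes, no self-loops, costs $c(v)>0$, benefits $b(v)\ge0$, and weights $w(u,v)\in[0,1]$. We use the live-edge form of both models [2]. Under IC, each edge $(u,v)$ is live independently with probability $w(u,v)$. Under LT, each node $v$ independently makes at most one incoming edge live, choosing $(u,v)$ with probability $w(u,v)$. The benefit $\mathbb B(S)$ is the expected total benefit of the nodes reachable from $S$ along live edges.

**Definition 1** (CTVM [1]). *Given $G$ and a budget $B$, maximize $\mathbb B(S)$ subject to $c(S)\le B$.*

A node is *affordable* if $c(v)\le B$. We may assume $B\le c(V)$, and we write $c_{\max}=\max_v c(v)$.

**Definition 2.** *A network is $K$-degree-priced if it arises from a simple undirected graph without isolated nodes by setting $w(u,v)=1/d(v)$, and, after scaling costs and budget, $d(v)\le c(v)\le Kd(v)$ for all $v$. Benefits are arbitrary.*

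For IC we allow much more general networks. Call a node *pendant* if all its edges, in either direction, join it to one other node. The *rate* of an edge $(v,u)$ is
$$\ell(v,u)=\ln\frac1{1-w(v,u)}$$
when $u$ is not pendant. Set $\ell(v,u)=0$ for pendant $u$ and for non-edges.

**Definition 3.** *An IC network has arbitrage ratio at most $\kappa$ if*
$$\sum_u \ell(v,u)\,c(u)\le\kappa\, c(v)\qquad\text{for every }v. \tag{1}$$

For small weights, the left side is approximately the expected total price of the non-pendant users whom $v$ activates directly. With unit costs, $\kappa$ is bounded whenever all weights are at most $1/2$ and each node's outgoing weights have bounded sum.

**Lemma 1.** *A $K$-degree-priced network has arbitrage ratio at most $K\ln4$.*

*Proof.* For $d\ge2$ we have $d\ln\frac d{d-1}\le\ln4$. Thus each of the $d(v)\le c(v)$ neighbors of $v$ contributes at most $K\ln4$ to (1). □

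For $x\in[0,1]^V$, write $x(U)=\sum_{v\in U}x_v$ and call it the *weight* of $U$. Define the *shift* $Lx$ by $(Lx)_u=\sum_v\ell(v,u)x_v$. The shift moves investment from each user to her direct audience. By (1),
$$c\cdot Lx\le\kappa\,(c\cdot x). \tag{2}$$

### 2.2 Summary of the Sampling and Rounding Tools

A *sample* consists of a live-edge graph and an independent source, which is $v$ with probability $b(v)/\Gamma$. Its *hyperedge* $R$ is the set of nodes that reach the source. As shown in [1],
$$F(S):=\Pr[R\cap S\ne\emptyset]=\mathbb B(S)/\Gamma .$$

**TABLE 2:** Notation.

| Notation | Description |
|---|---|
| $\alpha$ | $1-1/e$ |
| $S^*,\ \mu$ | a fixed optimal set, and $\mu=F(S^*)=\mathsf{OPT}/\Gamma$ |
| $F(S\mid A)$ | $F(S\cup A)-F(A)$ |
| $R^{-S}$ | nodes that reach the source by live paths avoiding $S$ |
| $H(x)$ | the random variable $1-\prod_{v\in R}(1-x_v)$ |
| $\hat F,\ \hat{\mathbb E}$ | averages over a pool of samples |

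**Standing assumption.** We are given $\mu_0=n^{-O(1)}$ with $\mu\ge\mu_0$. One may take $\mu_0=1/n$ whenever a node of maximum benefit is affordable.

We use three standard tools.

**Sampling.** Suppose a $[0,1]$-valued function of a sample and of $x\in[0,1]^V$ is $T$-Lipschitz in $x$, in the $\ell_1$ norm. Hoeffding's inequality and a grid show that $O(n\zeta^{-2}\log(nT/\zeta))$ samples estimate its mean within $\zeta$, simultaneously for all $x$, with failure probability at most $n^{-3}/10$.

**Budgeted coverage.** The partial-enumeration algorithm of [17] is an $\alpha$-approximation for budgeted maximum coverage.

**Pipage rounding** [12]. The function $\hat{\mathbb E}H(x)$ is convex along every direction $e_u/c(u)-e_v/c(v)$. We can therefore make all but one coordinate of $x$ integral without changing its cost, enlarging its support, or decreasing $\hat{\mathbb E}H$. The set $\mathrm{Down}(x)$ omits the remaining fractional node, and $\mathrm{Up}(x)$ includes it.

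## 3 Approximation Algorithms

### 3.1 Exceeding $1-1/e$ within the Budget

Algorithm 1 maximizes the concave function
$$\Psi(x)=\mathbb E\,\phi(x(R)),\qquad \phi(t)=\tfrac12\big(1-e^{-t}+\alpha\min(1,t)\big).$$
Under IC it solves a second program, which uses the *bottlenecks* of the first solution $x$:
$$C_x=\{v\in R:\ x(R^{-v})<x(R)/2\}.$$

Its parameter $\delta\le10^{-4}$ is the desired gain. Put $\zeta=\delta\mu_0/(1000T)$, where $T=Kn^2$ under LT and $T=1+\sum_{v,u}\ell(v,u)$ under IC. All estimates and concave maximizations have additive accuracy $\zeta$.

**Algorithm 1**

1. Draw a pool of samples. Order the affordable nodes greedily by marginal $\hat F$ per unit cost.
2. Let $A$ range over the singletons and the prefixes of this order that satisfy $c(A)\le B$. Run [17] on the hyperedges missed by $A$, with budget $B-c(A)$. Record the union of its output with $A$.
3. For each $\tau\in\{\hat F(v):v\in V\}$:
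   - Let $P_\tau$ consist of the $x\in[0,1]^V$ with $c\cdot x\le B$ that are supported on affordable nodes with $\hat F(v)\le\tau$.
   - Find $x$ maximizing $\hat\Psi$ on $P_\tau$. Record $\mathrm{Down}(x)$.
   - *(IC only.)* Using a fresh pool, form $P'_\tau=\{y\in P_\tau:\hat{\mathbb E}\min(1,y(C_x))\ge\hat\Psi(x)\}$. If it is nonempty, find $x'$ maximizing $\hat\Psi$ on it and record $\mathrm{Down}(x')$.
4. Return the recorded set with the largest $\hat F$.

### 3.2 Obtaining Nearly All of the Benefit under IC

The *anchor* $D$ of a sample contains its source. If the source is pendant and has a live incoming edge, $D$ also contains its neighbor. Thus $|D|\le2$, and for $v\in D$ the set $R^{-v}$ contains at most the source.

Let $g(z,\Lambda)=(1-z)e^{-\Lambda/(1-z)}$ for $0\le z<1$, and $g(z,\Lambda)=0$ for $z\ge1$. This is the perspective of $e^{-t}$, evaluated at scale $(1-z)_+$. The perspective is convex and increases with the scale, so $g$ is convex. It is also 1-Lipschitz in each argument for $\Lambda\ge0$. Hence
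$$U(x)=1-\mathbb E\,g\big(x(D),(Lx)(R)\big)$$
is concave. Algorithm 2 takes $\kappa>0$ and uses accuracy $\zeta=\epsilon\mu_0/3$.

**Algorithm 2**

1. Draw a pool, and maximize $\hat U(x)$ over $x\in[0,1]^V$ with $c\cdot x\le B$.
2. Put $a=2+\sqrt{2\kappa}$ and $a'=a/(a-2)$.
3. Set $y_v=\min\{1,\ ax_v+a'(Lx)_v\}$, and return $\mathrm{Up}(y)$.

## 4 Approximation and Complexity Analysis

We condition on all estimates being accurate, which has probability at least $1-1/n$. Probabilities below refer to one new sample.

### 4.1 The Structure of a Failing Instance

In Sections 4.1–4.3, suppose that
$$\text{the output of Algorithm 1 has } F<(\alpha+\delta)\mu. \tag{3}$$
We show that this forces a rigid structure, and then that the prices rule the structure out. First, no node can be a great bargain, except on a small share of the samples.

**Lemma 2.** *Under (3), every $s\in S^*$ has $F(s)\le3\delta\mu$. There is also a set $A$ with $F(A)\le31\delta\mu$ such that every affordable $v$ satisfies*
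$$F(v\mid A)\le 3c(v)\mu/B+2\zeta. \tag{4}$$

Fix this $A$, and fix $\tau=\max_{s\in S^*}\hat F(s)$, so that $1_{S^*}\in P_\tau$. For a vector $x$, put $X=x(R)$ and $N=|R\cap S^*|$. Call a sample

- *tight* for $x$ if $N=1$, $|X-1|\le0.01$, and $x_v\le0.01$ for every $v\in R$;
- *idle* if $N=0$ and $X\le0.01$;
- *loose* otherwise.

**Lemma 3.** *Assume (3), and let $x$ be the solution computed on $P_\tau$. Then, with absolute constants,*
$$\Pr[\text{loose}]=O(\delta)\mu,\qquad \mathbb E[X;\text{idle}]=O(\delta)\mu,$$
$$(1-O(\delta))\mu\le\Pr[\text{tight}]\le\mu,\qquad 0.63\mu\le\hat\Psi(x)\le0.64\mu .$$
*The same holds for $x'$ if $1_{S^*}\in P'_\tau$.*

Both lemmas are proved in the Appendix.

### 4.2 Approximation Guarantee under the LT Model

In a degree-priced LT network, $R$ consists of the nodes visited by a simple random walk before its first repetition. For the analysis we let the walk continue forever. The idea is that a walk has a fair chance of retracing the recent past of another walk, and that doing so makes the sample loose.

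**Lemma 4.** *In a $K$-degree-priced LT network, assume (3) with $\delta$ below a sufficiently small absolute constant. Then $\Pr[\text{loose}]\ge\mu/(1000K)$.*

*Proof.* For a simple path $P$, let $\pi(P)$ be the probability that the walk begins with $P$. Call $P$ *safe* if, given this beginning, $R$ meets $A$ with probability at most $1/2$. By considering the shortest unsafe prefix, we see that the walk has an unsafe prefix with probability at most $2F(A)$.

Put $\lambda=8K\mu/B$. Since $B\le Kn^2$ and $c(u)\ge1$, we have $2\zeta\le c(u)\mu/B$. Thus (4) gives, for every affordable $u$,
$$\sum_{\text{safe }P\text{ ending at }u}\pi(P)\le2F(u\mid A)\le\lambda d(u). \tag{5}$$

*Step 1: two types of prefixes.* Consider simple paths $P$ with $x(P)\le1.01$, all of whose prefixes are safe. Let $v$ be the last node of $P$.

- $P$ has *type 1* if it contains exactly one node $s$ of $S^*$, with $s\ne v$, if $x(P)\le0.8$, and if the nodes strictly between $s$ and $v$ weigh at most $0.15$. Its *tail* is the segment from $s$ to $v$.
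- $P$ has *type 2* if it avoids $S^*$ and $x(P\setminus\{v\})\ge0.55$. Its *tail* is the shortest final segment whose nodes other than $v$ weigh at least $0.55$.

Each tail begins at a node in $S^*$ or in the support of $x$, and that node is affordable.

Take a tight sample with only safe prefixes. Let $t$ be the weight preceding its node $s\in S^*$. The endpoints of its type-1 prefixes weigh at least $\min(0.15,\ 0.79-t-x_s)$. The endpoints of its type-2 prefixes weigh at least $\max(0,\ t-0.56)$. Together they weigh at least $0.15$.

Let $f_i(v)$ be the total probability of the type-$i$ paths ending at $v$. Lemmas 2 and 3 now give
$$\sum_vx_v\big(f_1(v)+f_2(v)\big)\ge0.14\mu. \tag{6}$$

*Step 2: reversing the tails.* For a path $Q$ from $u$ to $v$, let $p(Q)$ be the probability that a walk from $u$ follows $Q$. Then
$$d(u)p(Q)=d(v)p(Q^{\rm rev}).$$
By (5), the type-$i$ paths with tail $Q$ have total probability at most $\lambda d(v)p(Q^{\rm rev})$.

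For fixed $v$ and $i$, no reversed tail is a proper prefix of another. Indeed, each ends on first meeting $S^*$, for type 1, or on first accumulating weight $0.55$, for type 2. A fresh walk from $v$ therefore follows some reversed type-$i$ tail with probability at least $f_i(v)/(\lambda d(v))$.

Let $\mathcal E_{v,i}$ be the event that the walk begins with a type-$i$ path ending at $v$ and then follows a reversed type-$i$ tail. By the Markov property,
$$\Pr[\mathcal E_{v,i}]\ge\frac{f_i(v)^2}{\lambda d(v)}. \tag{7}$$

*Step 3: these samples are loose.* On $\mathcal E_{v,1}$ we have $N\ge1$. If the walk completes the reversed tail without a repetition, then $N\ge2$. Otherwise $X\le0.8+0.15$.

On $\mathcal E_{v,2}$ we have $X\ge0.55$. If the walk completes the reversed tail without a repetition, then $X\ge1.1$. Otherwise $N=0$. In all four cases the sample is loose.

The two types are exclusive, and their endpoints lie in a prefix of weight at most $1.01$. Hence $\sum_{v,i}x_v1_{\mathcal E_{v,i}}\le1.01$ on every walk. Combining (6), (7), Cauchy–Schwarz and $\sum_vx_vd(v)\le B$,
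$$1.01\Pr[\text{loose}]\ge\sum_v\frac{x_v(f_1(v)+f_2(v))^2}{2\lambda d(v)}\ge\frac{(0.14\mu)^2}{2\lambda B}>\frac{0.0012\mu}{K}.\qquad\square$$

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, on every $K$-degree-priced LT network, Algorithm 1 with $\delta=c_0/K$ returns a set $S$ with $c(S)\le B$ and*
$$\Pr\big[\mathbb B(S)\ge(1-1/e+c_0/K)\,\mathsf{OPT}\big]\ge1-1/n .$$

*Proof.* For small enough $c_0$, Lemmas 3 and 4 contradict (3). □

With unit costs, Theorem 1 applies to IM on undirected graphs whose largest and smallest degrees are within a factor $K$.

### 4.3 Approximation Guarantee under the IC Model

Under IC we do not need reversibility. The prices bound the total rate by which a typical node is attached to a hyperedge, so the node can be detached at a bounded loss in probability.

**Lemma 5.** *Assume (1) and (3). Let $y\in[0,1]^V$ satisfy $c\cdot y\le B$. Let $\mathcal T$ be an event of probability at most $\mu$ on which $R\cap A=\emptyset$ and $y(R)\le2$. Then every family $\mathcal A$ of node sets satisfies*
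$$\mathbb E\Big[1_{\mathcal T}\sum_{v\in R\setminus D}y_v\,1\{R^{-v}\in\mathcal A\}\Big]\le\frac\mu5+e^{O(\kappa+1)}\Pr[R\in\mathcal A]. \tag{8}$$

*Proof.* Every node $u$ satisfies $\Pr[\mathcal T,\ u\in R]\le3c(u)\mu/B+2\zeta$. This follows from (4) if $u$ is affordable, and from $\Pr[\mathcal T]\le\mu$ otherwise. By (2) and the choice of $\zeta$,
$$\mathbb E[1_{\mathcal T}(Ly)(R)]\le(3\kappa+1)\mu .$$

Write $\Lambda_v(W)=\sum_{u\in W}\ell(v,u)$, so that $(Ly)(W)=\sum_vy_v\Lambda_v(W)$. Put $\theta=15(3\kappa+1)$. Discard the terms of (8) for which $\Lambda_v(R)>\theta$ or $(Ly)(R)>\theta$. On $\mathcal T$, these two groups sum to at most $(Ly)(R)/\theta$ and $2(Ly)(R)/\theta$, respectively. The discarded expectation is thus at most $\mu/5$.

In each remaining term, $W=R^{-v}$ satisfies $\Lambda_v(W)\le\theta$ and $(Ly)(W)\le\theta$.

Fix $v$. Condition on the source and on every edge except those from $v$ to non-pendant nodes. This determines $D$ and $W=R^{-v}$. Suppose $v\notin D$. A pendant node of $W$ with neighbor $v$ must be the source, and it then has no live edge from $v$. Therefore $v\notin R$ with conditional probability $e^{-\Lambda_v(W)}$, and in that case $R=W$. It follows that, for $v\notin W$,
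$$\Pr[v\in R\setminus D,\ R^{-v}=W]=\big(e^{\Lambda_v(W)}-1\big)\Pr[R=W].$$

Multiply by $y_v$, use $e^t-1\le te^\theta$ for $0\le t\le\theta$, and sum over the remaining pairs $(v,W)$. The total is at most $\theta e^\theta\Pr[R\in\mathcal A]$. □

**Lemma 6.** *In every sample, $C_x$ can be ordered as $v_1,\dots,v_k$ so that $v_j\in R^{-v_i}$ exactly when $j<i$.*

*Proof.* Take distinct $v,v'\in C_x$. The sets $R\setminus R^{-v}$ and $R\setminus R^{-v'}$ each carry more than half of $x(R)$, so they share a node $z$. A simple live path from $z$ to the source contains both $v$ and $v'$, say $v'$ first. Its final part shows that $v\in R^{-v'}$. Also $v'\notin R^{-v}$, since otherwise $z$ could reach the source while avoiding $v$. In particular, $v$ is strictly closer to the source than $v'$. Ordering $C_x$ by distance to the source proves the claim. □

**Theorem 2.** *There is an absolute constant $C_0$ such that, on every IC network of arbitrage ratio at most $\kappa$, Algorithm 1 with $\delta=e^{-C_0(\kappa+1)}$ returns a set $S$ with $c(S)\le B$ and*
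$$\Pr\big[\mathbb B(S)\ge(1-1/e+\delta)\,\mathsf{OPT}\big]\ge1-1/n .$$

*Proof.* Assume (3), with $C_0$ large. We apply Lemma 5 twice.

*Step 1: the optimum lies mostly on bottlenecks.* Let $y=1_{S^*}$, and let $\mathcal T$ be the event that the sample is tight for $x$ and misses $A$. Put
$$\mathcal A=\{W:\ W\cap S^*=\emptyset,\ x(W)\ge0.4\}.$$
A sample with $R\in\mathcal A$ is loose, so this event has probability $O(\delta)\mu$.

On $\mathcal T$, let $s$ be the unique node of $S^*\cap R$. If $s\notin C_x$, then $x(R^{-s})\ge X/2>0.4$. Hence $R^{-s}\in\mathcal A$. Also $s\notin D$, since the source weighs at most $0.01$. Lemma 5 gives
$$\Pr[S^*\cap C_x\ne\emptyset]\ge\Pr[\mathcal T]-\mu/5-e^{O(\kappa+1)}\delta\mu\ge0.75\mu .$$
Since $\hat\Psi(x)\le0.64\mu$, we conclude that $1_{S^*}\in P'_\tau$. Thus $x'$ exists and satisfies Lemma 3.

*Step 2: weight on bottlenecks produces loose samples.* Let $\mathcal T'$ be the event that the sample is tight for $x'$ and misses $A$. The constraint defining $P'_\tau$ gives $\mathbb E\min(1,x'(C_x))\ge0.62\mu$. Idle samples, loose samples and samples meeting $A$ contribute $O(\delta)\mu$. Therefore
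$$\mathbb E[1_{\mathcal T'}\,x'(C_x)]\ge0.6\mu .$$

On $\mathcal T'$, order $C_x$ as in Lemma 6. Call $v_i$ *central* if $\{v_1,\dots,v_{i-1}\}$ and $\{v_i,\dots,v_k\}$ each have $x'$-weight at least $0.1$. The central nodes weigh at least $x'(C_x)-0.21$. By Lemma 6, each central node $v$ has $R^{-v}$ in
$$\mathcal A'=\{W:\ 0.1\le x'(W)\le0.91\},$$
and hence lies outside $D$. A sample with $R\in\mathcal A'$ is loose for $x'$. Applying Lemma 5 to $x'$, $\mathcal T'$ and $\mathcal A'$ yields
$$0.39\mu\le\mu/5+e^{O(\kappa+1)}\delta\mu .$$
This is false for sufficiently large $C_0$. □

### 4.4 Nearly All of the Benefit with a Constant Budget Factor

**Theorem 3.** *On every IC network of arbitrage ratio at most $\kappa$, where $\kappa>0$, and for every $\epsilon\in(0,1)$, Algorithm 2 returns a set $S$ with*
$$c(S)\le(\sqrt2+\sqrt\kappa)^2B+c_{\max},\qquad \Pr\big[\mathbb B(S)\ge(1-\epsilon)\mathsf{OPT}\big]\ge1-1/n .$$

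*Proof.* We first show that $U$ is a relaxation. Condition on the source and on all edges except those from $S^*$ to non-pendant nodes. As in Lemma 5, the conditional probability that $R$ misses $S^*$ is
$$1\{D\cap S^*=\emptyset\}\,\exp\big(-(L1_{S^*})(R^{-S^*})\big).$$
Replacing $R^{-S^*}$ by its superset $R$ can only decrease this expression. Hence $U(1_{S^*})\ge\mu$, and so $\hat U(x)\ge\mu-2\zeta$.

Next, fix any sample, and put $z=x(D)$ and $\Lambda=(Lx)(R)$. We have
$$1-y_v\le(1-ax_v)_+\,e^{-a'(Lx)_v},$$
and some $v\in D$ has $x_v\ge z/2$. Therefore
$$\prod_{v\in R}(1-y_v)\le(1-az/2)_+\,e^{-a'\Lambda}\le g(z,\Lambda).$$
For the last inequality, the middle expression vanishes if $z\ge2/a$. Otherwise $1-az/2\le1-z$ and $a'\ge1/(1-z)$.

Averaging over the pool gives $\hat F(S)\ge\hat{\mathbb E}H(y)\ge\hat U(x)$. Thus $F(S)\ge\mu-3\zeta\ge(1-\epsilon)\mu$.

Finally, (2) gives $c\cdot y\le(a+\kappa a')B=(\sqrt2+\sqrt\kappa)^2B$. Rounding up adds at most $c_{\max}$. □

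On a 1-degree-priced network, Lemma 1 bounds the cost by $6.72B+c_{\max}$. This is below $8B$ if every node is affordable.

### 4.5 Time Complexity

Algorithm 1 makes $O(n)$ calls to [17] and solves $O(n)$ concave programs. Algorithm 2 solves one. Each program has a Lipschitz objective and a feasible region described by a polynomial-size linear system, so the ellipsoid method applies. Finite rates are at most linear in the bit length of the rational weights.

The running times are therefore polynomial in the input length, in $1/\mu_0$, and in $1/\delta$ or $1/\epsilon$, respectively. In particular, Theorems 1 and 2 give polynomial-time algorithms for fixed $K$ and $\kappa$.

## 5 Hardness of Approximation

Both reductions use Feige's theorem [3] in the regular form given in [18].

**Coverage gap.** *For all constants $t\ge1$ and $\eta>0$, there are constants $q,r$ for which the following is NP-hard. We are given a set system on $kq$ elements, in which every set has $q$ elements and every element lies in $r$ sets. We must distinguish*

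- *(Yes) some $k$ sets cover all elements;*
- *(No) any $tk$ or fewer sets cover at most a $1-e^{-t}+\eta$ fraction of them.*

The gaps obtained below are constants, so sampling the benefit of an algorithm's output distinguishes the two cases.

### 5.1 Dependence on the Arbitrage Ratio

**Theorem 4.** *Fix a sufficiently large $\kappa$, and put $\xi=\lceil3\kappa^2\rceil e^{1-\kappa}$. Consider IC networks of arbitrage ratio at most $\kappa$ in which all nodes are affordable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees either*

1. *ratio $1-1/e+2\xi$ within budget $B$, or*
2. *ratio $1-\xi$ within budget $B\ln\frac1{4\xi}=(\kappa-O(\log\kappa))B$.*

*Proof.* Put $J=\lceil3\kappa^2\rceil$, $\rho=\kappa/(\kappa-1)$ and $\eta=e^{-3\kappa}$. Create a node of benefit 1 and cost $\rho^J/q$ for each element. For each set, create a path $s_J\to\dots\to s_1$ of zero-benefit nodes with $c(s_i)=\rho^{J-i}$, and join $s_1$ to the elements of the set. Give every edge weight $1-e^{1-\kappa}$, rounded down to sufficient constant precision. Set $B=k$.

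Every rate is at most $\kappa-1$, so (1) holds. Costs are constants, so all nodes are affordable for large $k$.

In the Yes case, choose the nodes $s_J$ of the covering sets. A union bound along each path gives $F\ge1-\xi$, up to the negligible rounding error.

In the No case, a seed set of cost at most $tk$ meets at most $tk$ paths. It also contains at most a fraction $t\rho^{-J}\le te^{-3\kappa}$ of the elements. For $1\le t\le\kappa$, therefore,
$$F\le1-e^{-t}+(t+1)e^{-3\kappa}\le1-e^{-t}+\xi .$$
For part 1, take $t=1$ and note that $(\alpha+2\xi)(1-\xi)>\alpha+\xi$. For part 2, take $e^{-t}=4\xi$ and note that $(1-\xi)^2>1-3\xi$. □

### 5.2 Concave Degree Prices

**Theorem 5.** *Fix $0\le\gamma<1$, $t\ge1$ and $\epsilon>0$. Consider undirected IC networks with $w(u,v)=1/d(v)$, costs $c(v)=d(v)^\gamma$, benefits in $\{0,1\}$, and all nodes affordable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees benefit $(1-e^{-t}+\epsilon)\mathsf{OPT}$ within budget $tB$.*

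*Proof.* We may assume $\epsilon<e^{-t}$. Use the coverage gap with $\eta=\epsilon/5$, and create one node for each set.

For each element, create $M$ complete $\Delta$-ary trees of depth $h$. Join every leaf to the $r$ set nodes containing that element. Tree roots have benefit 1, and all other nodes have benefit 0. Attach pendant nodes to the set nodes until each has degree
$$d^*=\lceil rqM\Delta^h/\eta\rceil,$$
and set $B=k(d^*)^\gamma$.

Let $Z$ count the leaves of the source's tree that reach the source within that tree. As $\Delta\to\infty$, its law tends to that of generation $h$ of a critical Poisson branching process. Conditioned on survival, that generation tends to infinity in probability as $h\to\infty$, by Yaglom's theorem [19].

Each of these leaves independently has a live edge from a given adjacent set node with probability $1/(r+1)$. We can therefore fix constants $h$ and $\Delta$ so that, given $Z>0$, each adjacent set node lies in $R$ with probability at least $1-\eta$. Let $p=\Pr[Z>0]$, a positive constant. In the Yes case, $\mu\ge(1-\eta)p$.

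In the No case, a seed set of cost at most $tB$ contains at most $tk$ set nodes. Suppose they do not cover the source's element. One of them can lie in $R$ only if $Z>0$ and one of that element's $r$ set nodes has a live incoming edge from a tree. The latter event is independent of $Z$ and has probability at most $\eta$. The chosen set nodes thus contribute at most $(1-e^{-t}+2\eta)p$.

Any other node lies in $R$ only if the source belongs to its tree, or one of at most $r\Delta^h$ specified edges of weight $1/d^*$ is live. This has probability $O(1/M)$. Such nodes cost at least 1, so together they contribute $O(tB/M)=O(kM^{\gamma-1})$. For $M$ polynomial in $k$, this is at most $\eta p$.

The No value is therefore at most $(1-e^{-t}+3\eta)p$, which is less than $(1-e^{-t}+\epsilon)(1-\eta)p$. □

## 6 Conclusion

Costs tied to the network can make viral marketing easier to approximate. On undirected degree-normalized networks, prices proportional to degree allow a ratio above $1-1/e$ under both LT and IC. Under IC, they also allow nearly all of the optimal benefit at a constant multiple of the budget plus one node. Both IC improvements become NP-hard at every price exponent in $[0,1)$.

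The exact ratio under linear prices remains open. We also do not prove an LT counterpart of Theorem 3 or of the hardness results.

## Appendix: Proofs of Lemmas

Under (3), every recorded set has $F<(\alpha+\delta)\mu+2\zeta$. Each $O(\zeta)$ below is at most $100\zeta\le\delta\mu/10$.

### A.1 Proof of Lemma 2

For $s\in S^*$, the set $S^*\setminus\{s\}$ is feasible after choosing $s$. Step 2 of Algorithm 1 therefore records a set of value at least
$$F(s)+\alpha(\mu-F(s))-O(\zeta)=\alpha\mu+F(s)/e-O(\zeta).$$
Hence $F(s)\le3\delta\mu$.

Let $A$ be the longest greedy prefix in which every step has marginal $\hat F$ per unit cost greater than $3\mu/B$. Its maximality gives (4). It remains to show that $\hat F(A)<30\delta\mu$.

Suppose otherwise. Let $A'$ be the shortest prefix with $z:=\hat F(A')/\mu\ge30\delta$. Its last node is affordable and so has $F\le\mu$. Thus $z<2$ and $c(A')\le zB/3<B$, which means that the algorithm considers $A'$. By (3), we must have $z<1$.

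Order $S^*$ arbitrarily, and write $F(S^*\mid A')=\sum_sa_s$ as a sum of successive marginal gains. Each $a_s$ is at most $3\delta\mu$. By submodularity, $F(S\mid A')\ge\sum_{s\in S}a_s$ for all $S\subseteq S^*$.

Take nodes in decreasing order of $a_s/c(s)$, stopping before the cost exceeds $(1-z/3)B$. The resulting set satisfies
$$F(S\mid A')\ge(1-z/3)(1-z)\mu-3\delta\mu-\zeta .$$
The set recorded for $A'$ consequently has value at least
$$\big(z+\alpha(1-4z/3-3\delta)\big)\mu-O(\zeta)\ge(\alpha+0.15z-2\delta)\mu-O(\zeta).$$
This exceeds $(\alpha+2\delta)\mu$, a contradiction. □

### A.2 Proof of Lemma 3

Rounding down loses at most $\tau\le3\delta\mu+\zeta$. Therefore
$$\mathbb E H(x)\le(\alpha+4\delta)\mu+O(\zeta). \tag{9}$$
Since $\phi(X)\le1-e^{-X}\le H(x)$ and $\Psi(1_{S^*})\ge\alpha\mu$, the bounds on $\hat\Psi(x)$ follow.

Define four random variables:
$$\begin{aligned}
\sigma_1&=H(x)-(1-e^{-X}), &\qquad \sigma_2&=1-e^{-X}-\phi(X),\\
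\sigma_3&=2\phi\big(\tfrac{X+N}2\big)-\phi(X)-\phi(N), &\qquad \sigma_4&=\phi(N)-\alpha1\{N\ge1\}.
\end{aligned}$$
All four are nonnegative. The midpoint $\bar x=(x+1_{S^*})/2$ is feasible, so $\Psi(\bar x)\le\Psi(x)+O(\zeta)$. Together with (9), this gives
$$\mathbb E\sum_i\sigma_i=\mathbb E H(x)+2\Psi(\bar x)-2\Psi(x)-\alpha\mu\le5\delta\mu. \tag{10}$$

On every loose sample, some $\sigma_i$ is at least a positive absolute constant:

1. If $N\ge2$, then $\sigma_4\ge(e^{-1}-e^{-2})/2$.
2. Suppose $X$ is farther than $0.01$ from both 0 and 1. The function $\sigma_2=\frac12(1-e^{-X}-\alpha\min(1,X))$ is strictly concave on $[0,1]$, vanishes at both endpoints, and increases beyond 1. It is thus bounded away from zero.
3. Suppose $N\in\{0,1\}$ and $X$ is within $0.01$ of $1-N$. Then $\sigma_3\ge\frac12(e^{-X/2}-e^{-N/2})^2>0.07$.
4. In the remaining case, $N=1$, $|X-1|\le0.01$, and some $v\in R$ has $x_v>0.01$. Since $(1-t)e^t$ decreases from 1 on $[0,1]$, we get $\sigma_1\ge e^{-1.01}(1-0.99e^{0.01})>0$.

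Hence (10) gives $\Pr[\text{loose}]=O(\delta)\mu$. On idle samples $\sigma_2\ge X/6$, so $\mathbb E[X;\text{idle}]\le30\delta\mu$. Finally, $\Pr[N\ge1]=\mu$. Every tight sample has $N\ge1$, and every sample with $N\ge1$ is tight or loose. This gives the bounds on $\Pr[\text{tight}]$.

We used only that the feasible region is a convex subset of $P_\tau$ containing $1_{S^*}$. The proof therefore also applies to $x'$ when $1_{S^*}\in P'_\tau$. □
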